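# Efficiency of Modal Regression for the Partially Linear Additive Model Under Nearly Saturated Designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the error of modal regression when the linear and spline coefficients use up almost all of the $n$ observations. The linear covariates are Gaussian, independent of the additive covariates, and proportional in number to $n$. The errors are centered and i.i.d. with finite variance, the spline bias is negligible, and the residual degrees of freedom $m$ satisfy $\log n\ll m\ll n$. We prove that, for every fixed bandwidth, the global maximizer of the unpenalized Gaussian-kernel criterion has asymptotically twice the generalized mean square error of least squares, whatever the error law and the spline design. Under an isometry condition on the spline design, we find the exact ratio for every residual-based bandwidth that exceeds a power of $m/n$. The usual bandwidth grid, scaled by the root mean squared least squares residual, then gives the ratio $5/2$. We also obtain asymptotic normality and the corresponding ratio for the Student likelihood.

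**Keywords:** High Dimensional Data, Partially Linear Additive Model, Modal Regression, Relative Efficiency, Bandwidth, B-spline

## 1. Introduction

Modal regression is often recommended because it resists outliers and, with a suitable bandwidth, loses nothing to least squares. That comparison is made with few parameters per observation. In additive models each covariate brings a whole spline basis, so the number of parameters can easily approach the sample size.

The partially linear additive model is

$$Y_i=X_i^T\beta^0+\sum_{l=1}^{d}g_l(Z_{il})+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $X_i\in\mathbb R^p$, the $g_l$ are unknown centered functions, and $p$ and $d$ depend on $n$.

Yao, Lindsay and Li [2] showed that the bandwidth of modal regression can be tuned for efficiency. Xia and Zhang [1] applied the method to (1) with an adaptive bridge penalty. Their penalty weights and starting value both come from the unpenalized modal fit. Their simulation takes $p=d=n/10$, so with $q$ B-splines per component this fit has $nq/10$ free parameters, and it is saturated at $q=10$. This suggests the question studied here: how efficient is the modal fit just before saturation?

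For convex losses, El Karoui et al. [3] and Donoho and Montanari [4] found the error when $p/n$ has a limit in $(0,1)$. Bean et al. [5] showed that maximum likelihood can then lose to least squares. For bounded losses, Maronna and Yohai [6] observed that efficiency falls when $p/n$ is large, and Mei et al. [7] analyzed the criterion when $n\ge Cp\log p$. Vilucchio et al. [8] proved exact formulas for nonconvex losses under a replica stability condition. Montanari and Saeed [9] treated the Tukey loss in a regime where the landscape is trivial, and Liu et al. [10] gave precise asymptotics for regularized nonconvex M-estimators. We know of no result giving the error of the global optimum of a bounded loss as the design approaches saturation.

Under the conditions of Section 3 we obtain this error, with exact constants and without a stability assumption. At a fixed bandwidth, the modal fit attributes the least squares residual to a few gross outliers. These outliers are fictitious. They are nearly orthogonal to the true error and have the same total size, so the squared estimation error doubles.

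The proof projects onto the residual space, as in Candès and Tao [11], which leads to a sparse approximation problem. Counting bounds for such problems appear in Fletcher et al. [12], and Nakanishi-Ohno et al. [13] studied them by the replica method. Our block greedy construction and our use of second moments are adapted from the coding arguments of Venkataramanan et al. [14, 15]. Here we must also find the size of the optimal coefficients, because it determines the estimation error.

## 2. Estimation Method

Let $\Psi$ be the matrix of empirically centered B-splines, with $q$ basis functions per component and rows $\Psi_i^T$. The modal estimator $(\hat\gamma_h,\hat\beta_h)$ is a global maximizer of

$$Q_h(\gamma,\beta)=\sum_{i=1}^n\phi_h(Y_i-X_i^T\beta-\Psi_i^T\gamma),\qquad \phi_h(t)=\frac{e^{-t^2/2h^2}}{\sqrt{2\pi}\,h}.\tag{2}$$

Denote by $\mathcal F=\{Y-X\beta-\Psi\gamma\}$ the affine space of attainable residual vectors. The maximum in (2) is attained. Indeed, along a maximizing subsequence each residual converges or tends to infinity in absolute value, and some element of $\mathcal F$ takes the limiting values on the convergent coordinates.

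We call $h$ *residual-based* if it is a measurable function of $\mathcal F$. This includes constants and rules computed from the residuals of a preliminary M-estimator. Ties between optimal residual vectors are also broken by a rule depending only on $\mathcal F$.

Let $P$ be the orthogonal projection onto the orthogonal complement $\mathcal E$ of the columns of $\Psi$. Denote

$$\nu=\dim\mathcal E,\qquad m=\nu-p,\qquad L=\log(n/m).$$

Thus $m$ is the number of residual degrees of freedom. As in [1], we measure accuracy by

$$GMSE(\hat\beta)=(\hat\beta-\beta^0)^T\Sigma(\hat\beta-\beta^0),\qquad \Sigma=E(X_1X_1^T).$$

Write $\rho(\hat\beta)=GMSE(\hat\beta)/GMSE(\hat\beta_{LS})$, where $\hat\beta_{LS}$ is the least squares estimator with the same splines.

## 3. Asymptotic Properties of the Estimator

The $Z_{il}$ are regarded as fixed. Let $g\in\mathbb R^n$ have entries $\sum_lg_l(Z_{il})$. We use the following regularity conditions.

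**(C1)** The $X_i$ are independent $N(0,\Sigma)$ with $\Sigma$ positive definite. The $\varepsilon_i$ are independent of $X$ and i.i.d. from a fixed law with mean zero and variance $\sigma^2\in(0,\infty)$.

**(C2)** $p\ge c_0n$ for a constant $c_0>0$, $m/n\to0$, and $m/\log n\to\infty$.

**(C3)** $\|Pg\|^2=o(n)$.

**(C4)** $\|(n/\nu)P_{DD}-I\|\le L^{-2}$ for every $D\subset\{1,\dots,n\}$ with $|D|\le2m$.

**Remark 1** The errors need not be symmetric or have a density. Condition (C3) makes the spline bias negligible. Condition (C4) is needed only for very small bandwidths, and it is verified for independent covariates in Section 5. Random $Z$ independent of $(X,\varepsilon)$ are handled by conditioning.

Define

$$R(h)=1+\Big(1-\frac{h^2}{\sigma^2L}\Big)_++\frac{\log^+(\sigma/h)}{L}.\tag{3}$$

First, we give the result for an arbitrary spline design.

**Theorem 1** Suppose that (C1)-(C3) hold, $h$ is residual-based, and $\Pr\{h\ge\exp(-L^{1/4})\}\to1$. Then $\rho(\hat\beta_h)=R(h)+o_p(1)$. In particular, for every fixed $h>0$,

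(i) $\rho(\hat\beta_h)\to2$ in probability;

(ii) the number of residuals larger than $Lh$ in absolute value is $(1+o_p(1))\,m\log L/(2L)$.

Next, we allow bandwidths for which the last term of (3) matters.

**Theorem 2** Suppose that (C1)-(C4) hold, $h$ is residual-based, and $\Pr\{h\ge(m/n)^{C_0}\}\to1$ for some constant $C_0>0$. Then $\rho(\hat\beta_h)=R(h)+o_p(1)$.

The same factor appears in the limiting distribution.

**Theorem 3** Under the conditions of Theorem 1 or Theorem 2, $(m/p)\,GMSE(\hat\beta_h)=\sigma^2R(h)+o_p(1)$. For any deterministic nonzero $a\in\mathbb R^p$,

$$\frac{\sqrt m\,a^T(\hat\beta_h-\beta^0)}{\{\sigma^2R(h)\,a^T\Sigma^{-1}a\}^{1/2}}\xrightarrow{D}N(0,1).$$

Finally, we show that a correctly specified likelihood can suffer in the same way.

**Theorem 4** Suppose that (C1)-(C3) hold and $h>0$ is fixed. Let $\tilde\beta_h$ come from a global minimizer of $\sum_i\log(1+r_i^2/h^2)$ over $r\in\mathcal F$. Then

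$$\rho(\tilde\beta_h)\xrightarrow{P}1+\Big(1-\frac{h^2}{2\sigma^2}\Big)_+.$$

For $t(k)$ errors with $k>2$, maximum likelihood with the true error density has $h^2=k$ and $\sigma^2=k/(k-2)$. Its limiting ratio is therefore $1+(2-k/2)_+$, which exceeds one exactly when $k<4$.

## 4. Bandwidth Selection

In [1, 2] the bandwidth minimizes an estimate of the classical variance ratio

$$r(h)=\frac{E\{\phi_h'(\varepsilon)^2\}}{\sigma^2\{E\phi_h''(\varepsilon)\}^2}$$

over the grid $h=0.5\hat\sigma\times1.02^j$, $0\le j\le100$. Near saturation, the choice of grid point has no first-order effect, but the choice of $\hat\sigma$ does. Let $RSS$ be the least squares residual sum of squares.

**Corollary 1** Let $h$ be chosen from this grid by any rule.

(i) If $\hat\sigma^2=RSS/m$ and (C1)-(C3) hold, then $\rho(\hat\beta_h)\to2$ in probability.

(ii) If $\hat\sigma^2=RSS/n$ and (C1)-(C4) hold, then $\rho(\hat\beta_h)\to5/2$ in probability.

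Lemma 1 below gives $RSS=(1+o_p(1))m\sigma^2$. In case (ii), this implies $\log(\sigma/h)=L/2+O_p(1)$. The corollary follows by applying Theorem 1 or 2 to each of the finitely many grid points.

Since $R(h)\ge1$, no bandwidth covered by Theorems 1 and 2 improves on least squares in the limit, even when $\inf_h r(h)<1$. Such a bandwidth matches least squares exactly when

$$h^2\ge(1-o_p(1))\,\sigma^2\log(n/m).$$

## 5. Application to the Simulation Design

The simulation in [1] uses Gaussian linear covariates and uniform additive covariates. The following result verifies (C4) when the latter are independent.

**Proposition 1** Let the $Z_{il}$ be independent, and identically distributed for each $l$, with densities on $[0,1]$ uniformly bounded above and away from zero. Let the splines have fixed order and quasi-uniform knots. Suppose that $m=n-p-d(q-1)$ satisfies (C2) and that $\log q=o(L)$. Then, with probability tending to one, $\Psi$ has rank $d(q-1)$ and (C4) holds.

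In this setting (C3) holds in probability if a fixed number of fixed continuous $g_l$ are nonzero and $q\to\infty$.

With $p=d=n/10$, the choices $q=7,8,9$ leave $m/n=0.3,\,0.2,\,0.1$. Our limits require $L\to\infty$, so they should not be read as numerical predictions at those values. No simulations are reported here.

## 6. Proof of Theorems

We write "w.h.p." for "with probability tending to one". We use standard facts on Gaussian matrices and concentration [17, 19], in particular the following two.

- The singular values of a standard Gaussian $m\times j$ matrix $G$ lie within $\sqrt j+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$.
- For $j\le m$ and an independent unit vector $u$, we have $1/\{u^T(G^TG)^{-1}u\}\sim\chi^2_{m-j+1}$.

We also use the paving theorem [18, Theorem 6.1]. If $T$ is symmetric with zero diagonal, its index set can be partitioned into $\lceil(6/\epsilon)^4\rceil$ sets $S$ with $\|T_{SS}\|\le\epsilon\|T\|$.

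Denote $\xi=P(g+\varepsilon)$. Let $\Pi$ be the projection onto the orthogonal complement $\mathcal R$ of the columns of $PX$ in $\mathcal E$. Then

$$\mathcal F=\{r:\Pi r=\Pi\xi\}.$$

The space $\mathcal R$ is a uniformly distributed $m$-dimensional subspace of $\mathcal E$, independent of $\xi$. We realize it as the row space of a standard Gaussian map $A:\mathcal E\to\mathbb R^m$. For each index set $D$ with $|D|\le m$, fix a subspace $V_D\subset\mathcal E$ of dimension $|D|$ containing $P\mathbb R^D$.

**Lemma 1** Suppose that (C1)-(C3) hold.

(i) $\|\xi\|^2=(1+o_p(1))\nu\sigma^2$, and the projection of $\xi$ onto $V_D$ has norm $o_p(\sqrt n)$, uniformly in $D$.

(ii) $\|Av\|^2=(1+o_p(1))\nu\|\Pi v\|^2$ uniformly in $v\in\mathcal E$, and $\|\Pi\xi\|^2=(1+o_p(1))m\sigma^2$. Moreover, w.h.p. every $r$ with at most $mL^3$ nonzero entries satisfies

$$\|\Pi r\|^2\le CL^4(m/n)\|r\|^2.\tag{4}$$

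(iii) If the residual vector $\hat r$ of a fit $\hat\beta$ is a function of $\mathcal F$, then

$$\Sigma^{1/2}(\hat\beta-\beta^0)=\|\xi-P\hat r\|\,U/\sqrt{\chi},$$

where $U$ is uniform on the unit sphere of $\mathbb R^p$ and $\chi\sim\chi^2_{m+1}$.

**Proof** For (i), split each error into a centered bounded part and a centered part of variance at most $\eta$. The vector of second parts has expected squared norm at most $\eta n$. For the vector $\varepsilon'$ of bounded parts, $\|P\varepsilon'\|^2$ has mean $\nu\operatorname{Var}(\varepsilon_1')$ and variance $O(n)$. There are at most $(en/m)^m$ sets $D$. A sub-Gaussian bound over nets therefore shows that the squared projections of $\varepsilon'$ are uniformly $O_p(mL)=o_p(n)$. Now use (C3) and let $\eta\to0$.

Part (ii) follows from the singular value bound. For (4), apply it to each support and take a union bound over the $e^{O(mL^4)}$ supports.

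For (iii), let $O$ be an orthonormal basis of the column space of $PX$, chosen as a function of $\mathcal R$. Then $PX\Sigma^{-1/2}=OQW^{1/2}$, where $Q$ is Haar orthogonal, $W$ is Wishart with $\nu$ degrees of freedom, and $Q$, $W$ and $(\mathcal R,\xi)$ are independent. Since $PX(\hat\beta-\beta^0)=\xi-P\hat r$,

$$\Sigma^{1/2}(\hat\beta-\beta^0)=W^{-1/2}Q^TO^T(\xi-P\hat r).$$

Given $(\mathcal R,\xi)$, this vector is spherically symmetric, with squared norm $\|\xi-P\hat r\|^2/\chi^2_{\nu-p+1}$. ∎

From now on we condition on errors satisfying (i). Put $\xi_0=\xi/\|\xi\|$ and $w=A\xi_0$. For $s\in\mathbb R^n$ define

$$\theta(s)=\frac{|\operatorname{supp}s|}{m},\qquad y(s)=\log\frac{\|\Pi\xi\|^2}{\|\Pi(\xi-s)\|^2}.$$

Thus $y(s)$ measures how much of the least squares residual is explained by an outlier vector $s$. By Lemma 1(ii), uniformly in $s$,

$$\|w-Av\|^2=(1+o_p(1))\,m e^{-y(s)},\qquad v=Ps/\|\xi\|.\tag{5}$$

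With $H(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta)$, define

$$x(\theta)=\frac{2\theta L}{1-\theta}+\omega(\theta),\qquad \omega(\theta)=\frac{2\theta\log(e/\theta)+H(\theta)}{1-\theta}.$$

The function $\omega$ is continuous and increasing on $[0,1)$, with $\omega(0)=0$. For $\theta=j/m$,

$$(en/j)^j\,e^{mH(\theta)/2}\,e^{-(m-j)x(\theta)/2}=1.\tag{6}$$

The next two lemmas show that $x(\theta)$ is the best possible value of $y(s)$, and that nearly optimal vectors $s$ have a determined size. Fix $\theta_1<1$.

**Lemma 2** Suppose that (C1)-(C3) hold. For every $\eta>0$ there is $\eta'>0$ such that w.h.p. the following holds. Every $s$ with $\theta=\theta(s)\le\theta_1$ and $y(s)\ge x(\theta)-\eta'$ satisfies

$$y(s)\le x(\theta)+\eta,\qquad \left|\frac{\|Ps\|^2}{\|\xi\|^2}-\frac{1-e^{-x(\theta)}}{1-\theta}\right|\le\eta.$$

**Proof** The case $s=0$ is trivial. Fix $D$ with $|D|=j=\theta m\ge1$, and write $x=x(\theta)$. Let $A_D$ be the restriction of $A$ to $V_D$, and let $v_D$ be the projection of $\xi_0$ onto $V_D$. Then $\|v_D\|=o(1)$ uniformly. The vector $w_D=A(\xi_0-v_D)$ is isotropic Gaussian with variance $1-o(1)$, and it is independent of $A_D$.

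Let $d_D$ be the distance from $w_D$ to the range of $A_D$, and put $b_D=d_D^2/\|w_D\|^2$. Then $d_D^2\sim(1-o(1))\chi^2_{m-j}$ is independent of $A_D$. Also

$$b_D\sim\mathrm{Beta}\Big(\frac{m-j}2,\frac j2\Big),\qquad \|A_D^+w_D\|^2=\frac{\|w_D\|^2(1-b_D)}{\chi_D},\tag{7}$$

where $\chi_D\sim\chi^2_{m-j+1}$ and $b_D$ is independent of $(A_D,\chi_D)$.

For $b\le1-\theta$, Chernoff's bound applied to $b\chi_j^2-(1-b)\chi^2_{m-j}$ gives

$$\Pr(b_D\le b)\le e^{mH(\theta)/2}b^{(m-j)/2}.$$

For larger $b$ the right side exceeds one. By (6), the expected number of sets of size $j$ with $b_D\le e^{-x+t}$ is therefore at most $e^{t(m-j)/2}$, for every real $t$. Likewise, $\Pr(\chi_k^2\le z)\le(ez/k)^{k/2}$ shows that the expected number with $d_D^2\le3me^{-x}$ is at most $C^m$.

Take $M$ large and $\eta'\le\min(1,\eta^2)$ sufficiently small. Independence and a union bound show that w.h.p. the following hold for all $D$ with $|D|\le\theta_1m$:

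(a) if $d_D^2\le3me^{-x}$, then $\|A_D\|\le M\sqrt m$;

(b) $b_D\ge e^{-x-\eta'}$;

(c) if $b_D\le e^{-x+2\eta'}$, then $s_{\min}(A_D)\ge c\sqrt m$ and $|\chi_D/(m-j)-1|\le\eta$.

For (c), the conclusion fails with probability at most $e^{-c(\eta)m}$, while the expected number of relevant sets of each size is at most $e^{\eta'm}$.

Let $s$ have support $D$ and satisfy $y(s)\ge x-\eta'$. Since $d_D\le\|w-Av\|$, (5) and (a) give $\|w_D-w\|=o(\sqrt m)$. Hence $b_D\le e^{-y(s)+o(1)}$. Now (b) gives $y(s)\le x+\eta'+o(1)$, and (c) applies. By Pythagoras' theorem,

$$\|A(v-v_D-A_D^+w_D)\|^2=\|w-Av\|^2-d_D^2\le3\eta'm.$$

Therefore $\|v-A_D^+w_D\|\le C\sqrt{\eta'}+o(1)$. By (7), $\|v\|^2=(1-e^{-x})/(1-\theta)+O(\eta)$. Rescaling $\eta$ completes the proof. ∎

**Lemma 3** Suppose that (C1)-(C3) hold.

(i) W.h.p., for every $\theta\le L^{-2/3}$ there is $s$ with $\theta(s)\le\theta$, $\|s\|^2=O(n)$ and $y(s)\ge x(\theta)-o(1)$, uniformly in $\theta$.

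(ii) If (C4) also holds, then w.h.p., for every $\theta\le\theta_1$ there is $s$ with $\theta(s)\le\theta$ and $y(s)\ge x(\theta)-o(1)$, uniformly in $\theta$.

**Proof** Since $L/m\to0$, we may assume that $j=\theta m$ is an integer. Let $P'=P-\xi_0\xi_0^T$. The restriction of $A$ to the range of $P'$ is independent of $w$.

It suffices to find $s_0$ with at most $j$ nonzero entries such that $v'=P's_0$ satisfies

$$\|v'\|=O(1),\qquad\|w-Av'\|^2\le me^{-x(\theta)+o(1)}.\tag{8}$$

Indeed, $t=\langle Ps_0,\xi_0\rangle=o(1)$ by Lemma 1(i). The vector $s=\|\xi\|s_0/(1+t)$ then satisfies $\xi-Ps=\|\xi\|(\xi_0-v')/(1+t)$, so (5) applies.

*Part (i).* Put $\kappa=e^{-\sqrt L}$. The projection $P'$ has trace at least $c_0n$. Hence at least $c\kappa n$ of its diagonal entries lie in one interval $[a_0,a_0(1+\kappa/2)]$ with $a_0\ge c_0/2$. Pave the off-diagonal part of the corresponding submatrix. This gives a set $S$ of size $k\ge c\kappa^5n$ for which $\Gamma=P'_{SS}/a_0$ satisfies $\|\Gamma-I\|\le\kappa$.

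Let $f_i$, $i\in S$, be the columns of $P'/\sqrt{a_0}$. The matrix with columns $Af_i$ equals $G\Gamma^{1/2}$, where $G$ is standard Gaussian and independent of $w$.

Divide the columns of $G$ into $J=\lceil mL^{-2/3}\rceil$ blocks, each of size at least $e^{L-6\sqrt L}$. Start from $w_0=w$. At step $i$, choose the column of block $i$ that makes the smallest unoriented angle with $w_{i-1}$. Subtract the projection onto that column to obtain $w_i$.

For a single column making angle $\varphi$ with $w_{i-1}$, we have $\cos^2\varphi\sim\mathrm{Beta}(1/2,(m-1)/2)$. Thus $-(m/2)\log\sin^2\varphi$ has density at least $ct^{-1/2}e^{-t}$. It follows that each step decreases $\log\|w_i\|^2$ by at least $2(L-7\sqrt L)/m$, except with probability at most $L^{-2}$. By Markov's inequality, w.h.p. at most $J/L$ steps fail. Simultaneously for all $j\le J$,

$$\log\frac{\|w\|^2}{\|w_j\|^2}\ge\frac{2jL}{m}-o(1)=x(j/m)-o(1).$$

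Write $w_j=w-G\mathbf c$. By construction, $\sum_ic_i^2\|G_i\|^2\le\|w\|^2$. Since $m/\log n\to\infty$, w.h.p. all columns satisfy $\|G_i\|^2\ge m/2$. Hence $\|\mathbf c\|^2\le3$.

A union bound over supports gives $\|G(\Gamma^{1/2}-I)\mathbf c\|\le C\kappa\sqrt{mL}$. This is $o(\sqrt m\,e^{-x(\theta)/2})$, because $x(\theta)\le3L^{1/3}$. So $v'=\sum_ic_if_i$ satisfies (8), and $\|s_0\|=O(1)$.

*Part (ii).* By (i), we may assume that $\theta\ge L^{-2/3}$. Then $b=e^{-x(\theta)}\to0$ and $\log(1/b)=O(L)=o(m)$.

Now take $S=\{i:\xi_{0i}^2\le L/n\}$, which has size $k\ge n(1-1/L)$. Let $f_i$, $i\in S$, be the columns of $\sqrt{n/\nu}\,P'$. By (C4), any $2m$ of them have Gram matrix within $\kappa=2L^{-2}$ of the identity. On the range of $P'$, split $A$ into its row $A_1$ in the direction of $w$ and the remaining $m-1$ rows $B$. These are independent standard Gaussian maps.

Fix a small $\eta>0$ and fix $j$. The constants in $O(\eta)$ depend only on $\theta_1$. Other constants may also depend on $\eta$.

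**Step 1 (a measure on sparse directions).** Choose $M\ge1$ with $\Pr(1/M\le|N(0,1)|\le M)\ge e^{-\eta}$. Choose a $j$-subset $D$ of $S$ uniformly. Let $\zeta_i$, $i\in D$, be independent standard normals conditioned on $1/M\le|\zeta_i|\le M$. Normalize $\sum_i\zeta_if_i$ to a unit vector $u=\sum_ic_if_i$, and denote the law of $(D,u)$ by $\pi$. With $K=2M^2$,

$$\frac1{K\sqrt j}\le|c_i|\le\frac K{\sqrt j}.$$

Given $D$, the density of $u$ relative to the uniform law on the unit sphere of $W_D=\operatorname{span}(f_i:i\in D)$ is at most

$$e^{\eta j}\Big(\frac{1+\kappa}{1-\kappa}\Big)^{j/2}\le e^{2\eta m}.$$

Put $\mathcal U=\{u:\|u\|=1,\ \|Bu\|^2\le bm\}$ and $p_0=\Pr(\chi^2_{m-1}\le bm)=(eb)^{m/2}e^{o(m)}$. Call $(D,u)$ *regular* if $u\in\mathcal U$ and both of the following hold:

(a) some unit $\tilde u\in W_D$ satisfies $\|\tilde u-u\|\le\eta$ and $\|B\tilde u\|^2\le(1-\theta+\eta)bm$;

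(b) $\pi(\{D\}\times\mathcal U)/p_0\le\exp\{-\tfrac m2(1-\theta-C_1\eta)\}$, for a sufficiently large absolute constant $C_1$.

**Step 2 (most points of $\mathcal U$ are regular).** Fix $(D,u)$ and condition on $u\in\mathcal U$. Let $B_\perp$ be the restriction of $B$ to $W_D\cap u^\perp$. It is still standard Gaussian and independent of $Bu$. Let $d_u$ be the distance from $Bu$ to its range. With probability at least $1-e^{-cm}$,

$$\|Bu\|^2\ge(1-\eta)bm,\qquad\Big|\frac{d_u^2}{\|Bu\|^2}-(1-\theta)\Big|\le\eta,\qquad s_{\min}(B_\perp)\ge c\sqrt m,$$

$$\det(B_\perp^TB_\perp)\ge m^{j-1}\exp\{-m[(1-\theta)\log(1-\theta)+\theta+2\eta]\}.$$

The first bound follows from

$$\frac{\Pr\{\chi^2_{m-1}\le(1-\eta)bm\}}{p_0}\le(1-\eta)^{(m-1)/2}e^{bm/2}.$$

The last follows from Markov's inequality and Stirling's formula, since the inverse determinant has expectation $\prod_{i=1}^{j-1}(m-i-2)^{-1}$.

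Put $z_0=B_\perp^+Bu$, so that $\|z_0\|=O(\sqrt b)$. Normalizing $u-z_0$ gives (a).

For (b), consider the cone of vectors $v=tu+z\in W_D$, with $z\perp u$, that satisfy $\|v\|\le1$ and $\|Bv\|^2\le bm\|v\|^2$. The singular value bound gives $\|z\|=O(\sqrt b)\|v\|$. Since

$$\|Bv\|^2=t^2d_u^2+\|B_\perp(z+tz_0)\|^2,$$

we obtain $\|B_\perp(z+tz_0)\|^2\le(\theta+3\eta)bm$. Integrating over $|t|\le1$, the volume of the cone is at most

$$2\,\mathrm{vol}_{j-1}\,\{(\theta+3\eta)bm\}^{(j-1)/2}\det(B_\perp^TB_\perp)^{-1/2},$$

where $\mathrm{vol}_i$ is the volume of the unit ball of $\mathbb R^i$. Divide by $\mathrm{vol}_j$ and use $(\theta+3\eta)^{j/2}\le\theta^{j/2}e^{3\eta m/2}$. The uniform measure of $\mathcal U$ on the sphere of $W_D$ is then at most

$$b^{j/2}\exp\{\tfrac m2(\theta-H(\theta)+O(\eta))\}.$$

By (6), $\binom kj^{-1}=b^{(m-j)/2}e^{mH(\theta)/2+o(m)}$. Multiplying these two bounds by $e^{2\eta m}/p_0$ gives (b).

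**Step 3 (second moment).** Let $\mu$ be the restriction of $\pi/p_0$ to regular points, and let $|\mu|$ be its total mass. Step 2 gives $1-e^{-cm}\le E|\mu|\le1$.

For two points $(D,u)$ and $(D',u')$, write $i=|D\cap D'|$ and $\varrho=\langle u,u'\rangle$. Given $Bu$, the vector $Bu'$ is Gaussian with covariance $(1-\varrho^2)I$. A Gaussian gives a centered ball the most mass when its mean is zero. Rescaling the ball therefore gives

$$\Pr(u\in\mathcal U,\ u'\in\mathcal U)\le p_0^2(1-\varrho^2)^{-m/2}.\tag{9}$$

Also $|\varrho|\le K^2i/j+2\kappa$. We divide the pairs into three classes.

*Far pairs* have $i\le\eta j/(2K^2)$. Then $|\varrho|\le\eta$ and $(1-\varrho^2)^{-m/2}\le e^{m\varrho^2}$. Given $D,D',u'$,

$$|\varrho|\le\frac{2M}{\sqrt j}\Big|\sum_{l\in D}\zeta_l\langle f_l,u'\rangle\Big|,\qquad\sum_{l\in D}\langle f_l,u'\rangle^2\le C(i/j+\kappa^2).$$

So $|\varrho|$ is dominated by the absolute value of a sub-Gaussian variable with variance proxy $C(i/j+\kappa^2)/j$. Recall that $m/j\le L^{2/3}$. If $i\le j/L^3$, the conditional expectation of $e^{m\varrho^2}$ is therefore $1+O(L^{-2})$.

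If $i>j/L^3$, then $m\varrho^2\le CL^{2/3}i$. The probability of overlap $i$ is at most $\binom ji(j/k)^i\le e^{-iL/2}$. Summing over $i$, the far pairs contribute at most $1+O(L^{-2})$ to $E|\mu|^2$.

*Middle pairs* are not far and have $j-i>\eta m/L$. The coefficients on $D\setminus D'$ give

$$1-\varrho^2=\|u-\varrho u'\|^2\ge(1-\kappa)\frac{j-i}{K^2j}\ge\frac cL.$$

These pairs have probability at most $e^{-cjL}$, and $jL\ge mL^{1/3}$. By (9), they contribute at most $e^{-cjL}(L/c)^{m/2}\le e^{-m}$.

*Near pairs* have $j-i\le\eta m/L$. Each $D$ has at most $e^{3\eta m}$ such neighbors. By (b), these pairs contribute at most $\exp\{-\tfrac m2(1-\theta-O(\eta))\}$.

Thus $\operatorname{Var}|\mu|=O(L^{-2})$. By Chebyshev's and Markov's inequalities, with probability $1-O(L^{-2})$ we have $|\mu|\ge1/2$, and two independent draws from $\mu/|\mu|$ fail to be far with probability at most

$$\epsilon_1=\exp\{-\tfrac m2(1-\theta-O(\eta))\}.$$

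**Step 4 (the remaining row).** Put $N=\lfloor1/(2\epsilon_1)\rfloor$ and draw $2N$ points from $\mu/|\mu|$. The expected number of pairs that are not far is at most $N$. Deleting one point from each such pair shows that there exist $N$ regular points that are pairwise far. Their vectors $\tilde u$ have pairwise inner products at most $3\eta$.

The row $A_1$ is independent of $B$. By the Sudakov–Fernique inequality and Gaussian concentration, with probability $1-e^{-cm}$ one of these vectors satisfies

$$(A_1\tilde u)^2\ge(1-\theta-O(\eta))m.$$

Then $v'=\|w\|\tilde u/(A_1\tilde u)$ has bounded norm, and

$$\|w-Av'\|^2=\|w\|^2\frac{\|B\tilde u\|^2}{(A_1\tilde u)^2}\le\|w\|^2\,b\,(1+O(\eta)).$$

Apply this on a grid of values of $j$ with spacing $\lceil\eta m/L\rceil$. There are $O(L)$ grid points, so all succeed w.h.p. Between consecutive grid points, $x$ changes by $O(\eta)$. Letting $\eta\to0$ slowly gives (8). ∎

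**Proof of Theorems 1 and 2** Take $C_0=1$ in the case of Theorem 1, and put $\theta_1=(C_0+1)/(C_0+2)$. By a diagonal argument, there are events of probability tending to one on which the bounds of Lemmas 1(i)-(ii), 2 and 3 hold with deterministic $o(1)$ errors.

We argue along an arbitrary sequence of outcomes in these events. Passing to a subsequence, we may assume that

$$\frac{\log^+(\sigma/h)}L\to\alpha\in[0,C_0],\qquad\frac{h^2}{\sigma^2L}\to\tau\in[0,\infty].$$

The modal residual vector $\hat r$ minimizes $\ell(r)=\sum_i(1-e^{-r_i^2/2h^2})$ over $\mathcal F$. Put

$$\Lambda=\frac{\|\Pi\xi\|^2}{2mh^2}=(1+o(1))\frac{\sigma^2}{2h^2}.$$

For every $s$, the vector $s+\Pi(\xi-s)$ belongs to $\mathcal F$. Hence

$$\ell(\hat r)/m\le\theta(s)+\Lambda e^{-y(s)}.\tag{10}$$

Define

$$\lambda=\frac1{2(1+\alpha)^2},\qquad x_0=\log^+\frac{L\Lambda}\lambda,\qquad\lambda_n=L\Lambda e^{-x_0}=\min(\lambda,L\Lambda),$$

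and let $x(\theta_0)=x_0$. Since $x_0/L\to2\alpha$, we have $\theta_0\to\alpha/(1+\alpha)<\theta_1$. In Theorem 1, moreover, $\theta_0\le L^{-2/3}$. Lemma 3 and (10) therefore give

$$\ell(\hat r)/m\le\theta_0+(1+o(1))\lambda_n/L.\tag{11}$$

Write $\hat r=\hat s+r'+r''$, where the three parts contain the entries with

$$|\hat r_i|>Lh,\qquad h/L<|\hat r_i|\le Lh,\qquad|\hat r_i|\le h/L,$$

respectively. Put $\theta=\theta(\hat s)$ and $y=y(\hat s)$. Then

$$\ell(\hat r)\ge(1-e^{-L^2/2})m\theta+\frac{L^{-2}\|r'\|^2+(1-L^{-2})\|r''\|^2}{2h^2}.\tag{12}$$

By (11), $\theta\le\theta_1$, and $r'$ has at most $3mL^2$ nonzero entries. By (4) and the Cauchy–Schwarz inequality,

$$\|\Pi(\xi-\hat s)\|^2=\|\Pi(r'+r'')\|^2\le(1+o(1))\{L^{-2}\|r'\|^2+(1-L^{-2})\|r''\|^2\}.$$

Consequently,

$$\ell(\hat r)/m\ge(1-e^{-L^2/2})\theta+(1-o(1))\Lambda e^{-y}.\tag{13}$$

Taking $s=0$ in (10) and using (12) also gives

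$$\|r'+r''\|^2\le L^2\|\Pi\xi\|^2=o(n).\tag{14}$$

We claim that

$$\|P\hat s\|^2/\|\xi\|^2\to(1-\tau)_++\alpha.\tag{15}$$

If $\tau=\infty$, then $\alpha=0$ and $L\Lambda\to0$. Comparing (13) with $\ell(\hat r)\le m\Lambda$ gives $x(\theta)\to0$ and $y\ge-o(1)$. Lemma 2 gives (15).

Suppose that $\tau<\infty$, so that $\lambda_n$ is bounded away from zero. Put $z=x(\theta)-x_0$ and $\Delta=x(\theta)-y$. Lemma 2 gives $\Delta\ge-o(1)$. By (11) and (13),

$$L(\theta-\theta_0)+(1-o(1))\lambda_ne^{\Delta-z}\le\lambda_n+o(1).\tag{16}$$

The definition of $x$ gives $L|\theta-\theta_0|\le|z|/2$. Hence (16) forces $z$ to be bounded below and $L(\theta-\theta_0)$ to be bounded. The continuity of $\omega$ then gives $L(\theta-\theta_0)=\lambda z+o(1)$.

Either $\lambda_n=\lambda$, or $x_0=0$ and $z\ge0$. In both cases $\lambda z\ge\lambda_nz$. Thus (16) implies

$$\Delta+\{e^{\Delta-z}-1-(\Delta-z)\}\le o(1).$$

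The expression in braces is nonnegative and vanishes only when $\Delta=z$. Hence $\Delta\to0$ and $z\to0$. Lemma 2 now gives

$$\frac{\|P\hat s\|^2}{\|\xi\|^2}=(1+\alpha)(1-e^{-x_0})+o(1),\qquad e^{-x_0}\to\min(1,2\lambda\tau).$$

If $\alpha>0$, then $\tau=0$. If $\alpha=0$, then $\lambda=1/2$. In both cases (15) follows.

By Lemma 1(i), $\langle\xi,P\hat s\rangle=o(n)$. Together with (14) and (15), this yields

$$\|\xi-P\hat r\|^2=\nu\sigma^2\{R(h)+o_p(1)\}.\tag{17}$$

For least squares the residual vector is $\Pi\xi$, and $\|\xi-\Pi\xi\|^2=\nu\sigma^2(1+o_p(1))$. Applying Lemma 1(iii) to both estimators gives $\rho(\hat\beta_h)=R(h)+o_p(1)$.

For fixed $h$, we have $R(h)\to2$ and $x(\theta)=x_0+o_p(1)=\log L+O_p(1)$. Hence $\theta=(1+o_p(1))\log L/(2L)$. This proves parts (i) and (ii) of Theorem 1. ∎

**Proof of Theorem 3** Combine (17) with Lemma 1(iii). We have $\nu/p\to1$ and $\chi/m\to1$ in probability. Also $\sqrt p\,u^TU\to N(0,1)$ for any deterministic unit vectors $u$. Slutsky's theorem gives both statements. ∎

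**Proof of Theorem 4** Now let $\ell(r)=\sum_i\log(1+r_i^2/h^2)$, with minimizer $\hat r$. The function

$$\varphi(t)=t/2+(\sigma^2/h^2)e^{-t}$$

has a unique minimum on $[0,\infty)$, at $x_0=\log^+(2\sigma^2/h^2)$.

Take $s$ from Lemma 3(i) with $\theta=x_0/(2L)$, and put $r=s+\Pi(\xi-s)$. Then $\|r\|^2=O(n)$. By Jensen's inequality, the entries of $r$ on the support of $s$ cost at most $m(x_0/2+o(1))$. The other entries cost at most $\|\Pi(\xi-s)\|^2/h^2$. Therefore

$$\ell(\hat r)/m\le\varphi(x_0)+o(1).$$

Split $\hat r=\hat s+r'+r''$ as before, now at the levels $\sqrt{n/m}\,L^{-4}$ and $1/L$. Each nonzero entry of $\hat s$ costs at least $(1-o(1))L$. The vector $r'$ has $O(mL^2)$ nonzero entries. Hence $\|r'\|^2=O(nL^{-6})$, and (4) gives $\|\Pi r'\|^2=o(m)$. The vector $r''$ costs $(1-o(1))\|r''\|^2/h^2$, so $\|r''\|^2=O(m)$.

With $\theta=\theta(\hat s)$ and $y=y(\hat s)$, it follows that $\theta=O(1/L)$ and

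$$\tfrac12x(\theta)+(\sigma^2/h^2)e^{-y}\le\varphi(x_0)+o(1).$$

Lemma 2 gives $y\le x(\theta)+o(1)$, so both $x(\theta)$ and $y$ tend to $x_0$. A second application of Lemma 2 gives $\|P\hat s\|^2/\|\xi\|^2\to1-e^{-x_0}$. Since $\|r'+r''\|^2=o(n)$, the argument following (15) completes the proof. ∎

**Proof of Proposition 1** For each $l$, choose an orthonormal basis of the $q-1$ dimensional space of splines with population mean zero. The inequality $\|f\|_\infty\le C\sqrt q\,\|f\|_2$ for splines [16] bounds every unit combination of this basis by $C\sqrt q$. Let $\Phi_l$ be the $n\times(q-1)$ matrix of its values.

Let $P_l$ be the projection onto the orthogonal complement of $\mathbf 1,\Phi_1,\dots,\Phi_l$. Then $P=P_d+\mathbf 1\mathbf 1^T/n$. Put $n_l=n-1-l(q-1)$, $\epsilon=L^{-3}$ and $T=\epsilon^2n/q^4$. Our assumptions imply $T/(mL+q+\log n)\to\infty$.

The matrix $\Phi_l$ is independent of $P_{l-1}$. The Hanson–Wright inequality, a net and induction on $l$ show that w.h.p., for all $l$,

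$$\operatorname{rank}P_l=n_l,\qquad\|\Phi_l^TP_{l-1}\Phi_l-n_{l-1}I\|\le\epsilon n.$$

This proves the assertion about the rank of $\Psi$.

Fix a unit vector $r$. Let $u_l$ be $P_{l-1}r$ normalized, or a fixed unit vector if $P_{l-1}r=0$, and put $T_l=\|\Phi_l^Tu_l\|^2$. On the preceding event,

$$\|P_lr\|^2=\|P_{l-1}r\|^2\{1-(1+O(\epsilon))T_l/n_{l-1}\}.$$

Given the earlier blocks, $T_l$ has mean $q-1$ and sub-exponential norm at most $Cq^2$. By Bernstein's inequality for martingales, except with probability $Cne^{-cT}$,

$$\max_lT_l\le\epsilon n,\qquad\sum_l\frac{T_l}{n_{l-1}}=\sum_l\frac{q-1}{n_{l-1}}+O(\epsilon)=\log\frac n\nu+O(\epsilon).$$

Thus $\|P_dr\|^2=(1+O(\epsilon))(\nu/n)\|P_0r\|^2$. If $r$ has at most $2m$ nonzero entries, then $(\mathbf 1^Tr)^2/n\le2m/n$, so $(n/\nu)r^TPr=1+O(\epsilon)$. Taking a union bound over $1/4$-nets on all supports, which contain $e^{O(mL)}$ points in total, proves (C4). ∎

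## 7. Conclusion

Under conditions (C1)-(C3), the error law affects the limiting error of modal regression only through its variance, and every fixed bandwidth gives half the efficiency of least squares. Under (C4) as well, the usual grid scaled by $\sqrt{RSS/n}$ gives efficiency $2/5$. Within the range of bandwidths studied, full efficiency requires $h$ to be asymptotically at least $\sigma\sqrt{\log(n/m)}$. These results concern the global maximizer of the unpenalized criterion, which defines the adaptive weights in [1]. They do not describe local maximizers reached by the EM algorithm or the final penalized estimator.
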